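# Coresets for 1-Center in ℓ₁ Metrics: Below and Above Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many input points must be kept to solve 1-center in $(\mathbb R^d,\ell_1)$ within factor $1+\epsilon$? Carmel, Guo, Jiang and Krauthgamer (ITCS 2025) showed that $2^d$ points suffice, and that weak coresets need $2^{\Omega(d)}$ points when $\epsilon<1/3$.

We extend the exponential lower bound to all $\epsilon\le0.81$, raise its exponent to the Gilbert–Varshamov rate for $\epsilon<\sqrt2-1$, and lower the exponent of the upper bound for every fixed $\epsilon>0$. We also prove their conjecture that, for every fixed $\epsilon<1$, weak coresets need $\Omega(d)$ points even when the optimal center is unique.

For strong coresets we obtain a trichotomy. The worst-case size is $2^{\Theta(d)}$ for fixed $\epsilon<1$, it is $\Theta(d)$ for $\epsilon=1$, and it is exactly $2\lceil1/(\epsilon-1)\rceil$ for $\epsilon>1$ and large $d$. In the Kendall's tau and Jaccard metrics, even weak coresets are exponentially large for fixed $\epsilon<1$ and of constant size for fixed $\epsilon>1$.

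**Keywords and phrases** clustering, minimum enclosing balls, coresets, ℓ₁ norm, binary codes, hypermetric inequalities

## 1 Introduction

Center-based clustering describes a dataset by a few representative points. Its simplest worst-case version is the 1-center problem, which seeks one representative that is close to every input point. The $\ell_1$ norm is a natural setting for this problem, since it contains the standard distances between binary strings, rankings and sets.

For large datasets, one would like to solve the problem on a small subset of the input, called a coreset. In Euclidean space, $\lceil1/\epsilon\rceil$ points determine a $(1+\epsilon)$-approximate center in every dimension [2]. Carmel, Guo, Jiang and Krauthgamer [4] found that $\ell_1$ is different: every factor below $4/3$ requires exponentially many points. They also noted that two points give factor $3$. This paper studies how the size passes from one extreme to the other.

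### 1.1 Problem setup

An instance is a finite nonempty set $P$ in a metric space $(X,\mathrm{dist})$, which is $(\mathbb R^d,\ell_1)$ unless stated otherwise. Write $\mathrm{cost}(c,P)=\max_{p\in P}\mathrm{dist}(c,p)$ and $\mathrm{opt}(P)=\min_{c\in X}\mathrm{cost}(c,P)$. We use the definitions of [4].

▶ **Definition 1.1** (Strong Coreset). *A nonempty $Q\subseteq P$ is a* strong $\epsilon$-coreset *if every $c\in X$ satisfies*
$$\mathrm{cost}(c,P)\le(1+\epsilon)\,\mathrm{cost}(c,Q).\tag{1}$$

▶ **Definition 1.2** (Weak Coreset). *A nonempty $Q\subseteq P$ is a* weak $\epsilon$-coreset *if (1) holds for every optimal center $c$ of $Q$.*

In particular, a weak $\epsilon$-coreset satisfies
$$\mathrm{opt}(P)\le(1+\epsilon)\,\mathrm{opt}(Q).\tag{2}$$

Let $S(d,\epsilon)$ and $W(d,\epsilon)$ be the worst-case sizes, over instances in $\mathbb R^d$, of a smallest strong and a smallest weak $\epsilon$-coreset. Then $W\le S$, and appending zero coordinates shows that both are nondecreasing in $d$. Throughout, $H$ is the binary entropy function and
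$$\tau=\frac{\epsilon}{1+\epsilon}.$$

### 1.2 Our results

**Weak coresets.** Theorem 1.3 of [4] states that $S(d,0)\le2^d$ and that $W(d,\epsilon)\ge2^{\Omega(d)}$ for $\epsilon<1/3$. For $\epsilon>0$, the exponent in that proof is $0.18d$. Our main theorem improves the upper bound, the exponent of the lower bound, and its range.

▶ **Theorem 1.3.** *The following bounds hold for 1-center in $(\mathbb R^d,\ell_1)$.*

(a) *For $0<\epsilon<1$, we have $W(d,\epsilon)\le S(d,\epsilon)\le2^{(1-H(\tau/2))d}\,\mathrm{poly}(d)$.*

(b) *For $0<\epsilon<\sqrt2-1$, we have $W(d,\epsilon)=\Omega\big(2^{(1-H(\tau))d}/\sqrt d\big)$.*

(c) *For $0\le\epsilon\le0.81$, we have $W(d,\epsilon)\ge2^{\Omega(d)}$.*

The proof is in Section 2. By (a) and (b), for small fixed $\epsilon$ and large $d$, both kinds of coreset have size $2^{(1-\Theta(\epsilon\log(1/\epsilon)))d}$. At $\epsilon=0$ the size is exactly $2^d$ (Appendix A).

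Our lower bounds start from a design of [4]: two antipodal points fix the optimal value, and exponentially many other points restrict the optimal centers. There, a subset that omits an antipodal point fails because its value is too small, and this requirement limits the range of $\epsilon$. In part (c) we allow such a subset to have an acceptable value. We pair up the coordinates so that an optimal center can be moved at no cost, and we displace and bias the large set so that some optimal center lies far from an input point.

**Strong coresets.** For strong coresets we determine the dependence on $d$ at every accuracy.

▶ **Theorem 1.4.** *The following bounds hold for 1-center in $(\mathbb R^d,\ell_1)$.*

(a) *Let $\epsilon>1$ and $k=\lceil1/(\epsilon-1)\rceil$. Then $S(d,\epsilon)\le2k$, with equality when $d\ge\binom{2k}{k}$.*

(b) *$S(d,1)=\Theta(d)$.*

(c) *There is an absolute constant $C$ such that for every fixed $0<\epsilon<1$ and all sufficiently large $d$,*
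$$\tfrac18(1-\epsilon)^2\le\frac{\log_2S(d,\epsilon)}{d}\le C(1-\epsilon)^2\log\frac2{1-\epsilon}.$$

The proof is in Section 3. All three upper bounds begin with $2k$ points, for a suitable $k$, that maximize the sum of their pairwise distances. An inequality on cuts shows that these points give factor $2+1/k$. When that inequality is nearly tight, the center and its furthest point lie near opposite vertices of one fixed box. This reduces (b) and (c) to bounds on spherical codes in $\mathbb R^d$.

**Inputs with a unique solution.** For instances with a unique optimal center, [4] gives weak $0$-coresets of size $2d$. For fixed $\epsilon<1$, it proves a lower bound of $\Omega(\log d)$ and conjectures $\Omega(d)$. Section 4 confirms the conjecture on the same instance.

▶ **Theorem 1.5.** *Fix $0\le\epsilon<1$. The instance $P=\{\pm1\}^d$ has a unique optimal center and satisfies the following.*

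(a) *Every weak $\epsilon$-coreset has at least $(1-\epsilon)d$ points.*

(b) *Fix $\eta>0$. If $Q\subseteq P$ satisfies (1) for every $c$ with $\mathrm{cost}(c,Q)\le(1+\eta)\mathrm{opt}(Q)$, then $|Q|\ge2^{\Omega(d)}$.*

Thus weak coresets are dimension independent for every $\epsilon>1$ and for no $\epsilon<1$. We do not settle whether $W(d,\epsilon)$ is exponential for $0.81<\epsilon<1$, or whether $W(d,1)$ is bounded. By part (b), the first gap disappears if the coreset must also work with an approximate solver.

**Related metrics.** For fixed $\epsilon<1/3$, [4] proves an exponential lower bound for weak coresets under Kendall's tau and a logarithmic one under the Jaccard distance. Section 5 gives exponential bounds in both metrics for all fixed $\epsilon<1$, and constant-size coresets for all fixed $\epsilon>1$.

### 1.3 Related work

We know of no earlier improvement on the weak coreset bounds of [4]. Subsequent work on stable coresets [5, 6] concerns 1-median.

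A strong coreset for 1-center is the same as a coreset for furthest-neighbor queries. In Euclidean space, factors above $\sqrt2$ admit dimension-independent coresets [9, 1, 10], and smaller factors require exponential size [14]. Since $\ell_1$ embeds into squared Euclidean distance, those upper bounds already imply some dimension-independent size for $\epsilon>1$. The contribution of Theorem 1.4(a) is the exact size. The embedding increases the dimension, so it does not give the upper bounds in Theorem 1.4(b) and (c). The lower bound in (c) is an $\ell_1$ counterpart of the one in [14].

Cevallos, Eisenbrand and Zenklusen [7] used negative-type inequalities to analyze local optima of the sum of pairwise distances. Our cut inequality combines a hypermetric inequality [8] with triangle inequalities. The greedy step in Section 3.2 and the obstruction in Section 3.3 are standard, and appear as semi-ladders and comatchings in [12]. The facts we use about binary codes can be found in [13].

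## 2 Weak ε-coresets in ℓ₁

We will often use the identity
$$\|x-R\sigma\|_1=Rd-x\cdot\sigma\qquad\text{for }\sigma\in\{\pm1\}^d,\ x\in[-R,R]^d.\tag{3}$$

### 2.1 Construction of a coreset smaller than $2^d$

The construction in [4] keeps an extreme point for each sign vector. We show that a random subset of the sign vectors suffices.

**Proof of Theorem 1.3(a).** Let $j=\lfloor\tau d/2\rfloor$. For $y\in\mathbb R^d$, define
$$G_y=\{\sigma\in\{\pm1\}^d:\ \sigma\cdot y\ge(1-\tau)\|y\|_1\}.$$
By averaging, every $j$-subset of $[d]$ has a cyclic shift $J$ with $\sum_{i\in J}|y_i|\le(j/d)\|y\|_1$. Hence at least $\binom dj/d$ sets $J$ have this property. Fix a sign vector of $y$. Flipping it on any such $J$ gives an element of $G_y$, so $|G_y|\ge\binom dj/d$.

Halfspaces have VC dimension $d+1$, so there are only $2^{O(d^2)}$ distinct sets $G_y$. By a union bound, a set $\Sigma$ of $O\big(d^32^d/\binom dj\big)$ random sign vectors meets all of them with positive probability. This size is $2^{(1-H(\tau/2))d}\,\mathrm{poly}(d)$.

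For each $\sigma\in\Sigma$, put into $Q$ a point $p_\sigma\in P$ maximizing $\sigma\cdot p_\sigma$. Given $c\in\mathbb R^d$ and $p\in P$, choose $\sigma\in\Sigma\cap G_{p-c}$. Then
$$\|p_\sigma-c\|_1\ge\sigma\cdot(p_\sigma-c)\ge\sigma\cdot(p-c)\ge\frac{\|p-c\|_1}{1+\epsilon}.\qquad◀$$

### 2.2 Lower bound from binary codes for $\epsilon<\sqrt2-1$

Let $A(d,\tau)$ be the largest size of a subset of $\{\pm1\}^d$ whose pairwise Hamming distances all exceed $\tau d$. The Gilbert–Varshamov bound states that
$$A(d,\tau)\ge2^{(1-H(\tau))d}\qquad\text{for }\tau\le\tfrac12.\tag{4}$$
Theorem 1.3(b) follows from (4), monotonicity in $d$, and the next proposition. It adapts the instance of [4], using a code and a different scale.

▶ **Proposition 2.1.** *If $d$ is even and $0<\epsilon<\sqrt2-1$, then $W(d,\epsilon)\ge A(d,\tau)/\sqrt{2d}$.*

**Proof.** Multiply an optimal code coordinatewise by a random sign vector, and keep the words whose coordinates sum to zero. Since $\binom d{d/2}\ge2^d/\sqrt{2d}$, some outcome is a code $B$ with $|B|\ge A(d,\tau)/\sqrt{2d}$.

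Distinct $\sigma,\sigma'\in B$ satisfy $\|\sigma+\sigma'\|_1<2(1-\tau)d=2d/(1+\epsilon)$. As $(1+\epsilon)^2<2$, we can choose $R$ with
$$1+\epsilon<R<\frac2{1+\epsilon}$$
such that all these norms are at most $Rd$. Let $P=B\cup\{\pm R\vec1\}$, so $\mathrm{opt}(P)\ge Rd$. We show that every weak $\epsilon$-coreset $Q$ equals $P$.

If $-R\vec1\notin Q$, the center $\vec1$ gives $\mathrm{opt}(Q)\le\max\{d,(R-1)d\}=d$, contradicting (2). By symmetry, $Q$ contains both points $\pm R\vec1$, and so $\mathrm{opt}(Q)\ge Rd$.

If some $\sigma\in B$ is missing from $Q$, then $\mathrm{cost}(-\sigma,Q)=Rd$ by (3) and the choice of $R$. Thus $-\sigma$ is optimal for $Q$. Its distance from $\sigma$ is $2d>(1+\epsilon)Rd$, a contradiction. ◀

In particular, an upper bound matching the exponent in Theorem 1.3(b) would prove that the Gilbert–Varshamov rate is optimal for binary codes of relative distance $\tau$.

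### 2.3 Lower bound of $2^{\Omega(d)}$ for $\epsilon\le0.81$

Theorem 1.3(c) follows from the next theorem and monotonicity in $d$.

▶ **Theorem 2.2.** *Let $n$ be a positive multiple of $20$ and let $\delta=1/400$. There is an instance $P\subset\mathbb R^{2n+1}$ such that every nonempty $Q\subseteq P$ with $|Q|<e^{\delta^2n/2}/(n+1)$ has an optimal center $x$ with $\mathrm{cost}(x,P)>1.81\,\mathrm{opt}(Q)$.*

**Coordinates.** Write points as $x=(x_1,\dots,x_n;a)$, where $x_i=(s_i,t_i)\in\mathbb R^2$ and $a\in\mathbb R$, and use the norm
$$\|x\|=\frac1n\sum_{i=1}^n\max\{|s_i|,|t_i|\}+|a|.$$
This is the $\ell_1$ norm in the coordinates $(s_i+t_i)/(2n)$, $(s_i-t_i)/(2n)$ and $a$. The diamond $D=\{(s,t):|s|+|t|\le1\}$ is an axis-parallel square in those coordinates.

**The instance.** Set
$$u=0.05,\qquad h=0.22,\qquad R=1+h+u^2+\delta=1.225.$$
Let $\mathsf e=(1,0)$ and $\mathsf f=(0,-1)$. Let $B$ be the set of words $w\in\{\mathsf e,-\mathsf e,\mathsf f\}^n$ with exactly $un$ letters $\mathsf f$. The instance $P$ consists of the *word points* $p_w=(w;h)$ for $w\in B$, and two *poles*
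$$z^+=\big((0,R+u)^n;0\big),\qquad z^-=\big((0,-R+u)^n;0\big).$$

Suppose all blocks $x_i$ of $x$ lie in $D$, and let $\bar t=\frac1n\sum_it_i$. Using $|s_i|+|t_i|\le1$ and $R-u\ge1$, we obtain
$$\|x-p_w\|=1-\frac1n\sum_ix_i\cdot w_i+|a-h|,\tag{5}$$
$$\|x-z^+\|=R+u-\bar t+|a|,\qquad\|x-z^-\|=R-u+\bar t+|a|.\tag{6}$$

All word points lie in the box $K=D^n\times\{h\}$. Consider its two corners $\kappa^\pm=((0,\pm1)^n;h)$. By (5) and (6),
$$\|\kappa^\pm-p_w\|=1\pm u,\qquad\|\kappa^+-z^+\|=0.495,\qquad\|\kappa^--z^-\|=0.395.\tag{7}$$
Moreover, every $y\in K$ satisfies
$$\|y-z^\pm\|=\|y-\kappa^\pm\|+\|\kappa^\pm-z^\pm\|.\tag{8}$$

▶ **Lemma 2.3.** *If $Q\subseteq P$ contains a word point and at most one pole, then $Q$ has an optimal center in $K$.*

**Proof.** Let $x$ be an optimal center and let $r=\mathrm{opt}(Q)$. Let $x'$ be the coordinatewise projection of $x$ onto $K$, taken in the $\ell_1$ coordinates, and put $g=\|x-x'\|$. Every $p\in K$ satisfies $\|x-p\|=g+\|x'-p\|$. So $x'$ is within $r-g$ of all word points in $Q$. If $Q$ has no pole, we are done.

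Otherwise, let $z$ be its pole and $\kappa$ the corresponding corner. Move from $x'$ towards $\kappa$ by distance $\min\{g,\|x'-\kappa\|\}$, reaching $x''\in K$. Then $x''$ is within $r$ of all word points in $Q$.

If the distance moved is $g$, then (8) gives $\|x''-z\|=\|x'-z\|-g\le\|x-z\|\le r$. If not, then $x''=\kappa$, and (7) gives $\|\kappa-z\|\le\|\kappa-p_w\|\le r$ for a word point $p_w\in Q$. In both cases $x''$ is optimal. ◀

**Proof of Theorem 2.2.** If $Q$ is a single pole, then $\mathrm{opt}(Q)=0$ and the claim is immediate. Otherwise, either $Q$ contains both poles or Lemma 2.3 applies.

*Case 1: $Q$ contains both poles.* Since $\|z^+-z^-\|=2R$, we have $\mathrm{opt}(Q)\ge R$. Draw the letters of a word $w$ independently, taking $\mathsf f$ with probability $u$ and each of $\pm\mathsf e$ with probability $(1-u)/2$. The most likely number of letters $\mathsf f$ is $un$, so $\Pr[w\in B]\ge1/(n+1)$.

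For fixed $w'\in B$, the average $\frac1n\sum_iw_i\cdot w_i'$ has expectation $u^2$, and its terms are independent and lie in $[-1,1]$. By Hoeffding's inequality, it exceeds $u^2+\delta$ with probability at most $e^{-\delta^2n/2}$. By the bound on $|Q|$, some $w\in B$ therefore satisfies
$$\frac1n\sum_iw_i\cdot w'_i\le u^2+\delta\qquad\text{for all }p_{w'}\in Q.$$

Take $x=(-w;0)$, which has $\bar t=u$. By (6), it is at distance $R$ from both poles. By (5), it is within $1+u^2+\delta+h=R$ of every word point in $Q$. Hence $x$ is optimal for $Q$, whereas
$$\mathrm{cost}(x,P)\ge\|x-p_w\|=2+h=2.22>1.81\cdot1.225.$$

*Case 2: $z^+\notin Q$.* By (7), the center $\kappa^-$ gives $\mathrm{opt}(Q)\le0.95$. Take an optimal center $x\in K$. By (5) and (6), decreasing $t_i$ while staying in $D$ does not increase the distance to any word point or to $z^-$. We may thus assume that $t_i=|s_i|-1$ for all $i$.

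Let $\theta=\frac1n\sum_i|s_i|$. Choose $w\in B$ with $\mathsf f$ in the first $un$ positions. In every other position, choose $w_i\in\{\pm\mathsf e\}$ so that $x_i\cdot w_i=-|s_i|$. Since $x_i\cdot\mathsf f=1-|s_i|$, we get
$$\|x-p_w\|=1-u+\theta,\qquad\|x-z^+\|=R+u+1-\theta+h.$$
Averaging these two distances gives
$$\mathrm{cost}(x,P)\ge\frac{R+h+2}2=1.7225>1.81\cdot0.95.$$

*Case 3: $z^+\in Q$ and $z^-\notin Q$.* The point $((0,\frac12)^n;h)$ is at distance $1.025$ from every word point and $0.995$ from $z^+$. Hence $\mathrm{opt}(Q)\le1.025$. Take an optimal center $x\in K$. By (6), its distances to the two poles sum to $2R+2h=2.89$. Therefore
$$\mathrm{cost}(x,P)\ge\|x-z^-\|\ge2.89-1.025=1.865>1.81\cdot1.025.\qquad◀$$

▶ Remark 2.4. The center $((0,u)^n;0)$ shows that $\mathrm{opt}(P)=R$. In every case above, $\mathrm{cost}(x,P)\ge1.7225>1.4R$. So for $\epsilon\le0.4$, exponential size is needed even under the milder requirement that all optimal centers of $Q$ cost at most $(1+\epsilon)\mathrm{opt}(P)$ on $P$.

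## 3 Strong ε-coresets in ℓ₁

This section proves Theorem 1.4, starting with the upper bounds.

### 3.1 Construction of size $2\lceil1/(\epsilon-1)\rceil$ for $\epsilon>1$

Fix an integer $k\ge1$. Choose $q_1,\dots,q_{2k}\in P$, with repetitions allowed, that maximize
$$\Phi=\sum_{j<j'}\|q_j-q_{j'}\|_1,$$
and let $Q_0$ be the set of chosen points. Replacing one of them by $p\in P$ cannot increase $\Phi$. Summing over the $2k$ possible replacements gives
$$(2k-1)\sum_j\|p-q_j\|_1\le2\Phi.\tag{9}$$
For $x,p\in\mathbb R^d$, define
$$\Gamma(x,p)=(2k+1)\sum_j\|x-q_j\|_1+(2k-1)\sum_j\|p-q_j\|_1-2\Phi-2k^2\|x-p\|_1.$$
By (9), all $x\in\mathbb R^d$ and $p\in P$ satisfy
$$\|x-p\|_1+\frac{\Gamma(x,p)}{2k^2}\le\Big(2+\frac1k\Big)\mathrm{cost}(x,Q_0).\tag{10}$$

A *cut* is a pair $(i,\theta)\in[d]\times\mathbb R$. It separates the points with $i$-th coordinate below $\theta$ from those above $\theta$. The $\ell_1$ distance between two points is the measure of the cuts that separate them, so $\Gamma(x,p)$ is an integral over cuts. We ignore the finitely many cuts that pass through a point under consideration.

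▶ **Lemma 3.1.** *Suppose a cut has $\ell$ of the points $q_1,\dots,q_{2k}$ on the side of $p$. Its contribution to $\Gamma(x,p)$ is $2(k-\ell)(k-\ell-1)$ if it separates $x$ from $p$, and $2(2k-\ell)^2$ otherwise. In particular, $\Gamma(x,p)\ge0$.*

**Proof.** The cut contributes $\ell(2k-\ell)$ to $\Phi$. In the first case, its contribution to $\Gamma$ is
$$(2k+1)\ell+(2k-1)(2k-\ell)-2\ell(2k-\ell)-2k^2=2(k-\ell)(k-\ell-1).$$
This is nonnegative because $k-\ell$ is an integer. In the second case, the contribution is $4k(2k-\ell)-2\ell(2k-\ell)=2(2k-\ell)^2$. ◀

By (10) and Lemma 3.1, $Q_0$ is a strong $\epsilon$-coreset whenever $2+1/k\le1+\epsilon$. This proves the upper bound in Theorem 1.4(a).

### 3.2 Construction for $\epsilon\le1$

Now let $k$ be even. Among the $i$-th coordinates of $q_1,\dots,q_{2k}$, let $a_i$ be the $(k/2)$-th smallest and $b_i$ the $(k/2)$-th largest. For $\sigma\in\{\pm1\}^d$, let $v(\sigma)$ be the vertex of the box $\prod_i[a_i,b_i]$ that takes the value $b_i$ where $\sigma_i=1$ and $a_i$ elsewhere.

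▶ **Lemma 3.2.** *Given $x,p\in\mathbb R^d$, let $\sigma_i=1$ if $x_i\le p_i$ and $\sigma_i=-1$ otherwise. Then*
$$\|p-v(\sigma)\|_1+\|x-v(-\sigma)\|_1\le\frac4{k^2}\,\Gamma(x,p).$$

**Proof.** Each cut contributes at most $2$ to the left side. It thus suffices to show that a cut $(i,\theta)$ with a positive contribution adds at least $k^2/2$ to $\Gamma$. By symmetry assume $\sigma_i=1$. The cut then separates $p_i$ from $b_i$, or $x_i$ from $a_i$.

If $x_i<\theta<p_i$, this forces $\theta>b_i$ or $\theta<a_i$. One side of the cut then has at most $k/2-1$ of the points $q_j$. Hence $|k-\ell|\ge k/2+1$, and $2(k-\ell)(k-\ell-1)\ge k^2/2$.

Otherwise, $x_i$ and $p_i$ are on the same side, and the opposite side contains $a_i$ or $b_i$. The opposite side then has at least $k/2$ of the points $q_j$, so $2(2k-\ell)^2\ge k^2/2$. ◀

For $\alpha<1$, let $N(d,\alpha)$ be the largest number of Euclidean unit vectors in $\mathbb R^d$ with pairwise inner products at most $\alpha$.

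▶ **Proposition 3.3.** *Let $0<\epsilon\le1$, let $k$ be even, and suppose $\gamma:=1-\epsilon+1/k\le1/100$. Then $S(d,\epsilon)\le2k+N(d,82\gamma)$.*

**Proof.** Start with $Q=Q_0$. In round $t$, if some center $x^t$ violates (1), add to $Q$ a point $p^t\in P$ that is furthest from $x^t$. Each round adds a new point, so the process ends with a strong $\epsilon$-coreset. It remains to bound the number of rounds.

Let $\Delta_t=\|x^t-p^t\|_1>0$. Let $\sigma^t$ and $E_t$ be the sign vector and the left side in Lemma 3.2 for the pair $(x^t,p^t)$. Since $\mathrm{cost}(x^t,Q_0)<\Delta_t/(1+\epsilon)$, Lemma 3.2 and (10) give
$$\Delta_t+\frac{E_t}8\le\frac{2+1/k}{1+\epsilon}\,\Delta_t\le(1+\gamma)\Delta_t.$$
Thus $E_t\le8\gamma\Delta_t$. Put $L=\sum_i(b_i-a_i)$. The triangle inequality gives $\Delta_t\le L+E_t$, so $\Delta_t\le2L$ and $L>0$. Consequently,
$$E_t\le16\gamma L,\qquad\Delta_t\le(1+16\gamma)L.$$

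Define unit vectors $y^t$ by $y^t_i=\sigma_i^t\sqrt{(b_i-a_i)/L}$. For $s<t$, the point $p^s$ is already in $Q$ in round $t$, so $\|x^t-p^s\|_1<\Delta_t/(1+\epsilon)$. Also, $1/(1+\epsilon)\le1/(2-\gamma)\le(1+\gamma)/2$. Hence
$$\frac L2(1+y^s\cdot y^t)=\|v(-\sigma^t)-v(\sigma^s)\|_1\le\|x^t-p^s\|_1+E_s+E_t\le\frac L2(1+\gamma)(1+16\gamma)+32\gamma L.$$
It follows that $y^s\cdot y^t\le81\gamma+16\gamma^2\le82\gamma$. So there are at most $N(d,82\gamma)$ rounds. ◀

**The case $\epsilon=1$.** Take $k=164d$, so that $\alpha:=82\gamma=1/(2d)$. A standard argument gives $N(d,\alpha)\le4d$. Let $(g_{st})$ be the Gram matrix of $m$ such unit vectors. It is positive semidefinite, with trace $m$ and rank at most $d$. Therefore $\sum g_{st}\ge0$ and $\sum g_{st}^2\ge m^2/d$. The off-diagonal terms in the next sum are nonpositive, so
$$2m\ge\sum_{s,t}(g_{st}+1)(g_{st}-\alpha)\ge\frac{m^2}d-\alpha m^2=\frac{m^2}{2d}.$$
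Thus $m\le4d$ and $S(d,1)\le332d$.

**The case $\epsilon<1$.** The Kabatiansky–Levenshtein bound [11] states that for fixed $0<\alpha<1$ and $\rho=\frac12\big((1-\alpha^2)^{-1/2}-1\big)$,
$$\limsup_{d\to\infty}\frac{\log_2N(d,\alpha)}d\le(1+\rho)\log_2(1+\rho)-\rho\log_2\rho.$$
For $\alpha\le0.82$, the right side is $O(\alpha^2\log(2/\alpha))$.

If $1-\epsilon\le1/150$, apply Proposition 3.3 with $k=2\lceil1/(1-\epsilon)\rceil$, for which $1-\epsilon\le\gamma\le\frac32(1-\epsilon)$. This gives the upper bound in Theorem 1.4(c). If $1-\epsilon>1/150$, that bound follows from $S(d,\epsilon)\le2^d$ by taking $C$ large enough.

### 3.3 Lower bounds

▶ **Proposition 3.4.** *For every $\epsilon>0$, we have $S(d,\epsilon)\ge A(d,\tau)$.*

**Proof.** Let $P$ be a code attaining $A(d,\tau)$, and let $\sigma\in P$. The center $-\sigma$ is at distance $2d$ from $\sigma$, and at distance less than $2(1-\tau)d=2d/(1+\epsilon)$ from every other word. So every strong $\epsilon$-coreset contains $\sigma$. ◀

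Three classical codes, together with monotonicity in $d$, complete the proof of Theorem 1.4.

(a) Index the coordinates by the $k$-subsets of $[2k]$. For $j\in[2k]$, take the word that equals $1$ exactly on the subsets containing $j$. Any two of these $2k$ words have relative distance $k/(2k-1)$. This exceeds $\tau$ precisely when $(\epsilon-1)(k-1)<1$, which holds for $k=\lceil1/(\epsilon-1)\rceil$.

(b) The simplex code has length $2^j-1$, size $2^j$ and distance $2^{j-1}$, which exceeds half its length. The largest $j$ with $2^j-1\le d$ gives $S(d,1)>d/2$.

(c) Use (4) and $1-H(\tau)\ge2(\frac12-\tau)^2\ge(1-\epsilon)^2/8$.

## 4 Weak ε-coresets for inputs with a unique solution

Let $P=\{\pm1\}^d$. Every $x\in\mathbb R^d$ has $\mathrm{cost}(x,P)=d+\|x\|_1$. So the origin is the only optimal center, and $\mathrm{opt}(P)=d$.

For nonempty $Q\subseteq P$, projecting a center onto $[-1,1]^d$ does not increase its cost. By (3), the polytope
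$$F=\{x\in[-1,1]^d:\ q\cdot x\ge d-\mathrm{opt}(Q)\text{ for all }q\in Q\}$$
is therefore nonempty and consists of optimal centers of $Q$.

### 4.1 Lower bound of $(1-\epsilon)d$

The argument in [4] finds an optimal center with at most $2^{|Q|}$ fractional coordinates. Passing to a vertex of $F$, in the spirit of Beck and Fiala [3], reduces this number to $|Q|$.

**Proof of Theorem 1.5(a).** A vertex $x$ of $F$ satisfies $d$ linearly independent constraints with equality, and at most $|Q|$ of them come from $Q$. So at least $d-|Q|$ coordinates of $x$ equal $\pm1$. If $Q$ is a weak $\epsilon$-coreset, then
$$2d-|Q|\le\mathrm{cost}(x,P)\le(1+\epsilon)\mathrm{opt}(Q)\le(1+\epsilon)d.\qquad◀$$

### 4.2 Lower bound of $2^{\Omega(d)}$ for approximate centers

**Proof of Theorem 1.5(b).** Decreasing $\eta$ only weakens the hypothesis, so assume $(1+\epsilon)(1+\eta)<2$. The set $Q$ is a weak $\epsilon$-coreset, and hence $\mathrm{opt}(Q)\ge d/2$ by (2).

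Take $c\in F$, and round its coordinates independently to obtain $x\in\{\pm1\}^d$ with $\mathbb E[x]=c$. By (3) and Hoeffding's inequality, each $q\in Q$ satisfies
$$\Pr\big[\|x-q\|_1>\mathrm{opt}(Q)+\eta d/2\big]\le e^{-\eta^2d/8}.$$
If $|Q|<e^{\eta^2d/8}$, then some outcome has $\mathrm{cost}(x,Q)\le(1+\eta)\mathrm{opt}(Q)\le(1+\eta)d$. But $\mathrm{cost}(x,P)=2d$, which violates (1). ◀

## 5 Extension to discrete metric spaces

Kendall's tau distance on permutations of $[n]$ and the Jaccard distance on subsets of $[n]$ both embed isometrically into $\ell_1$ (see [4]). A strong coreset remains strong when the set of allowed centers shrinks. Hence, for $\epsilon>1$, Theorem 1.4(a) gives strong and therefore weak $\epsilon$-coresets of size at most $2\lceil1/(\epsilon-1)\rceil$ in both metrics.

For the lower bounds, fix $0\le\epsilon<1$ and choose $\delta>0$ with $(1+\epsilon)(\frac12+\delta)<1$.

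### 5.1 Kendall's tau metric

The distance between two permutations is the number of pairs that they order differently.

▶ **Proposition 5.1.** *For $n\ge2$, every weak $\epsilon$-coreset of the set $P$ of all permutations of $[n]$ has size at least $e^{\delta^2n}$.*

**Proof.** Let $M=\binom n2$. The reversal of any center belongs to $P$, so $\mathrm{opt}(P)=M$.

The distance from a uniformly random permutation to a fixed one is distributed as $\sum_{i=1}^nU_i$, where the $U_i$ are independent and uniform on $\{0,\dots,i-1\}$. Its mean is $M/2$, and $\sum_i(i-1)^2\le(n-1)M$. By Hoeffding's inequality, it exceeds $(\frac12+\delta)M$ with probability at most $e^{-\delta^2n}$. So $|Q|<e^{\delta^2n}$ implies $\mathrm{opt}(Q)\le(\frac12+\delta)M$, which contradicts (2). ◀

### 5.2 Jaccard metric

The distance between distinct sets $Y,Z$ is $|Y\triangle Z|/|Y\cup Z|$.

▶ **Proposition 5.2.** *For every $n$, there is an instance over a universe of size $O_\epsilon(n)$ whose weak $\epsilon$-coresets all have size at least $e^{2\delta^2n}$.*

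**Proof.** Choose an integer $m$ with $(1+\epsilon)(\frac12+\delta)<m/(m+1)$. The universe is the disjoint union of $[n]$ and a set $Z$ of size $mn$. Let $P=\{Z\cup T:T\subseteq[n]\}$.

Any center $Y$ differs from $Z\cup([n]\setminus Y)\in P$ on all of $[n]$, so $\mathrm{opt}(P)\ge1/(m+1)$. By Hoeffding's inequality, a uniformly random member of $P$ differs from a fixed member in more than $(\frac12+\delta)n$ elements with probability at most $e^{-2\delta^2n}$. The union of two members has at least $mn$ elements. So $|Q|<e^{2\delta^2n}$ implies $\mathrm{opt}(Q)\le(\frac12+\delta)/m$, which contradicts (2). ◀

## References

1. P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 72(1):83–98, 2015.
2. M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Comput. Geom.*, 40(1):14–22, 2008.
3. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3(1):1–8, 1981.
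4. A. Carmel, C. Guo, S. H.-C. Jiang, and R. Krauthgamer. Coresets for 1-center in ℓ₁ metrics. In *ITCS*, pages 28:1–28:20, 2025.
5. A. Carmel and R. Krauthgamer. Stable coresets: Unleashing the power of uniform sampling. In *ICLR*, 2026. arXiv:2509.22189.
6. A. Carmel, R. Krauthgamer, and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.
7. A. Cevallos, F. Eisenbrand, and R. Zenklusen. Local search for max-sum diversification. In *SODA*, 2017. arXiv:1607.04557.
8. M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.
9. A. Goel, P. Indyk, and K. R. Varadarajan. Reductions among high dimensional proximity problems. In *SODA*, 2001.
10. M. M. Halldórsson, N. Matsakis, and P. Veselý. Streaming diameter of high-dimensional points. arXiv:2505.16720, 2025.
11. G. A. Kabatiansky and V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14(1):1–17, 1978.
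12. K. Kluk, H. Le, W. Nadara, M. Pilipczuk, H. Tierno, and Vinayak. A polynomial coreset for furthest neighbor in planar metrics. arXiv:2603.28100, 2026.
13. F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
14. R. Pagh, F. Silvestri, J. Sivertsen, and M. Skala. Approximate furthest neighbor with application to annulus query. arXiv:1611.07303, 2016.

## A Exact size of weak 0-coresets

For $\epsilon=0$, the lower bound in [4] is $\Omega(2^d/\sqrt d)$. Allowing unbalanced sign vectors in that instance closes the gap.

▶ **Proposition A.1.** *For $d\ge2$, we have $W(d,0)=S(d,0)=2^d$.*

**Proof.** The upper bound is from [4]. For the lower bound, let $\rho=1-(d-1)/d^2\ge3/4$ and
$$P=\{\pm\vec1\}\cup\{\rho\sigma:\ \sigma\in\{\pm1\}^d,\ \sigma\ne\pm\vec1\}.$$
Then $|P|=2^d$ and $\mathrm{opt}(P)=d$. Let $Q$ be a weak $0$-coreset. If $-\vec1\notin Q$, the center $\frac{1-\rho}2\vec1$ has cost below $d$ on $Q$, contradicting (2). By symmetry, $Q$ contains both $\pm\vec1$, so $\mathrm{opt}(Q)=d$.

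Suppose $\rho\sigma\in P\setminus Q$, where $\sigma$ has $m$ positive entries. Set $x_i=-1/(2m)$ where $\sigma_i=1$, and $x_i=1/(2(d-m))$ elsewhere. Then $\sum_ix_i=0$, $\|x\|_1=1$, and $1/(2d)\le|x_i|\le\rho$ for all $i$.

By (3), $x$ is at distance $d$ from $\pm\vec1$, and at distance at most $\rho d+1-1/d=d$ from each $\rho\sigma'$ with $\sigma'\ne\sigma$. So $x$ is optimal for $Q$. However, $\|x-\rho\sigma\|_1=\rho d+1>d$, a contradiction. Hence $Q=P$. ◀
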